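# Learning by Splitting: Finite VC-Dimension and Fixed Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the theorem of Ben-David, Itai and Kushilevitz that finite VC-dimension suffices for PAC learning under each fixed distribution, when nothing is assumed beyond the measurability of the individual concepts.

The original proof rests on Dudley's entropy bound, and through it on the Sauer–Shelah lemma. We replace both by one extremal choice, after which a shattered set can be picked point by point.

A separate short argument bounds the number of examples independently of the distribution. The converse of the theorem holds when such independence is required, and fails otherwise.

## 1 Introduction

A student who knows the distribution of the examples can prepare before seeing any of them. Suppose it can draw up a finite list of concepts such that every possible target is close to one on the list. Then it only has to test the listed candidates. The measurability difficulties of distribution-free learning [4] disappear, since no event involves more than finitely many concepts.

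Ben-David, Itai and Kushilevitz used their model of learning by distances to show that every class of finite VC-dimension is learnable in this way [2, Theorem 10]. We take this result, the last one announced in their abstract, as their main theorem. They quote Dudley's entropy bound to obtain the list, turn the list into a student that asks for distances, and simulate that student by means of Hoeffding's inequality. The last two steps can be shortened by choosing the candidate with the fewest mistakes, as Benedek and Itai do [3]. The real difficulty is the existence of the list: why can a class of finite VC-dimension not contain infinitely many concepts that are pairwise far apart?

The standard answer, and the simplest earlier one we know, is Dudley's [6]. One first proves the Sauer–Shelah lemma [15, 16], which bounds the number of patterns that the class induces on a finite set. One then shows that a random sample of logarithmic size distinguishes all members of a separated family. Finally, one compares the two rates of growth. Haussler [11] obtains the optimal exponent by a finer argument. Hanneke and Shaeiri [10] recently obtained three times that exponent from a weighted form of shattering. All these proofs pass through a count of patterns or of shattered sets.

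There are also answers from analysis. Rosenthal's dichotomy [14] yields one. Adams and Nobel [1] and van Handel [8], the latter building on Bourgain, Fremlin and Talagrand [5], prove stronger approximation theorems using weak compactness. These arguments produce Boolean independent concepts, and a further duality step turns those into shattered points.

Our answer constructs the shattered points directly. A point *splits* an infinite family if it divides the family into two infinite parts. We pass to a subfamily whose set of splitting points has nearly the least possible measure. Its infinite subfamilies then have almost the same splitting points, so many of them can be split at once. Splitting one family, then two, then four, produces a shattered set. The proof uses only the continuity and subadditivity of a measure. It needs no Sauer–Shelah lemma or substitute for it, no random sample, no compactness theorem and no duality. Stabilizing oscillation by passing to a subsequence is a familiar idea from the circle of [5, 14], but we have not found this argument in the literature.

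The theorem in [2] is phrased as an equivalence, and its converse half needs care. If the number of examples may depend on the distribution, as the wording there permits, the converse is false. If it may not, the equivalence is true, and we prove both directions of that version as well.

Section 2 contains the definitions, and Section 3 contains the entire new proof of learnability. The remaining sections are not needed for that proof. Section 4 recovers the sample bound of [2] by a short arrangement of known ideas, and Section 5 settles the converse. No result from the cited papers is used in any proof.

## 2 Preliminaries

Let $\mathcal X$ be a $\sigma$-algebra of subsets of a set $\mathcal Y$. A *concept class* is any nonempty $\mathcal C\subseteq\mathcal X$. A *distribution* is a probability measure $P$ on $\mathcal X$, and it defines the distance $d_P(a,b)=P(a\triangle b)$. Throughout, $0<\varepsilon,\delta<1$.

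**Definition 1:** *A family $F\subseteq\mathcal X$ is $\varepsilon$-separated if $d_P(a,b)>\varepsilon$ for all distinct $a,b\in F$. A family $A\subseteq\mathcal C$ is an $\varepsilon$-approximation of $\mathcal C$ if every member of $\mathcal C$ is within distance $\varepsilon$ of a member of $A$.*

**Definition 2:** *A family $F$ shatters a tuple $(y_1,\ldots,y_k)$ if each of the $2^k$ patterns of membership of $y_1,\ldots,y_k$ is realized by a member of $F$. The VC-dimension of $F$ is the supremum of the lengths of the tuples it shatters.*

The entries of a shattered tuple are necessarily distinct. The empty tuple is shattered exactly when $F$ is nonempty.

An *example* of a target $t$ is a point drawn according to $P$, together with a bit telling whether it lies in $t$. A *student* maps $m$ independent examples to a hypothesis $h\in\mathcal X$.

**Definition 3:** *A student $(\varepsilon,\delta)$-learns $\mathcal C$ with respect to $P$ if $\Pr[d_P(h,t)>\varepsilon]\le\delta$ for every $t\in\mathcal C$. The class is learnable with respect to $P$ if such a student exists for all $\varepsilon,\delta$.*

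The student may depend on $P$. Learning is uniform in the sense of [2]: the number $m$ does not depend on the target.

## 3 Learnability of Classes of Finite VC-Dimension

**Definition 4:** *A point $y$ splits a family $G$ if infinitely many members of $G$ contain $y$ and infinitely many do not. The set of points that split $G$ is denoted by $D(G)$.*

To shatter points we must split several families with the same point. The following example shows the obstacle.

**Example 1:** *Let $P$ be uniform on $[0,1)$, and for $i\ge2$ let $c_i$ be the set of numbers whose $i$-th binary digit is 1. The sets $c_i\cap[0,\frac12)$ and the sets $c_i\cap[\frac12,1)$ together form a family with pairwise distances at least $\frac14$. Yet no point splits both of these subfamilies.*

Here the remedy is to discard one of the two subfamilies, which shrinks the set of splitting points. The same remedy works in general.

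**Lemma 1:** *Every infinite $\varepsilon$-separated family $F$ has infinite VC-dimension.*

**Proof:** We may assume that $F$ is countable. If $c_1,c_2,\ldots$ lists an infinite $G\subseteq F$ without repetition, then
$$D(G)=\bigcap_{n}\ \bigcup_{i\ge n}(c_i\triangle c_{i+1}).$$
This is a decreasing intersection of sets of measure greater than $\varepsilon$. Hence
$$\alpha=\inf\{P(D(G)) : G\subseteq F \text{ infinite}\}\ \ge\ \varepsilon>0 .$$

Given $k$, choose an infinite $G\subseteq F$ with $P(D(G))<\alpha+\alpha/2^k$. For every infinite $H\subseteq G$ we have $D(H)\subseteq D(G)$ and $P(D(H))\ge\alpha$, so
$$P\big(D(G)\setminus D(H)\big)<\alpha/2^k .$$
Since $P(D(G))\ge\alpha$, no $2^k$ of these differences cover $D(G)$. Thus *any $2^k$ or fewer infinite subfamilies of $G$ are split by a common point.*

Now choose $y_1$ that splits $G$, then $y_2$ that splits both resulting parts, then $y_3$ that splits all four, and so on. After $k$ rounds, each of the $2^k$ patterns on $y_1,\ldots,y_k$ is realized by infinitely many members of $G$. $\square$

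It remains to select a good member of a finite list. The student below is that of Benedek and Itai [3], and the estimate is the usual exponential moment argument.

**Lemma 2:** *Let $A$ be a finite $\frac\varepsilon4$-approximation of $\mathcal C$, listed in some order, and let $m\ge\frac4\varepsilon\ln\frac{|A|}\delta$. The student that outputs the first member of $A$ with the fewest mistakes on $m$ examples $(\varepsilon,\delta)$-learns $\mathcal C$ with respect to $P$.*

**Proof:** Fix a target $t$ and some $a\in A$ with $d_P(a,t)\le\varepsilon/4$. Let $c\in A$ satisfy $d_P(c,t)>\varepsilon$. Let $u_i$ and $w_i$ be the indicators that $a$ and $c$, respectively, err on the $i$-th example. For bits $u,w$ we have $2^{u-w}\le1+u-w/2$, so $\mathbf E\,2^{u_i-w_i}\le1-\varepsilon/4$. By Markov's inequality and the independence of the examples,
$$\Pr[c\text{ is output}]\le\Pr\Big[\sum_i(u_i-w_i)\ge0\Big]\le\Big(1-\frac\varepsilon4\Big)^m\le\frac\delta{|A|}.$$
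Sum over the choices of $c$. $\square$

**Theorem 1: (Ben-David, Itai and Kushilevitz)** *A concept class of finite VC-dimension is learnable with respect to every fixed distribution.*

**Proof:** Pick concepts from $\mathcal C$ one after another, each at distance greater than $\varepsilon/4$ from all the earlier ones. By Lemma 1 this cannot go on forever. When it stops, the chosen concepts form a finite $\frac\varepsilon4$-approximation, and Lemma 2 applies. $\square$

No condition of good behavior has entered. The sets measured in Lemma 1 are countable Boolean combinations of concepts. The events in Lemma 2 depend only on the membership of the sample points in $t$ and in the finitely many members of $A$.

### 3.1 Students with Less Information

Two other kinds of teacher are considered in [2]. In *learning by distances*, the student proposes hypotheses, and the teacher announces success once a proposal is within $\varepsilon$ of the target. In the *Interactive PAC* model, each proposal $h$ is answered by a fresh random bit with mean $d_P(h,t)$. The same proof covers both.

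**Corollary 1:** *For every distribution, a class of finite VC-dimension is learnable in both models, with a number of queries independent of the target.*

**Proof:** Take the approximation $A$ constructed in Theorem 1. In the first model, propose its members in turn. In the second, propose each member $m$ times and output one that receives the fewest 1's. The proof of Lemma 2 applies unchanged, since it uses only the means of $u_i$ and $w_i$ and the independence of the pairs $(u_i,w_i)$. $\square$

## 4 The Number of Examples

Theorem 1 asserts no rate, and Lemma 1 supplies none. For a class of VC-dimension $v$, the discussion in [2] also derives from Dudley's theorem a bound of $O\big(\varepsilon^{-2}(v\log\frac2\varepsilon+\log\frac1\delta)\big)$ examples. A second extremal choice recovers this bound, with $\varepsilon^{-1}$ in place of $\varepsilon^{-2}$. That order can also be obtained by combining [3] and [6].

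The ingredients of the next proof are known. The observation about tuples shattered by both parts of a family underlies Pajor's form of the Sauer–Shelah lemma [13]. Shattering probabilities are used by Hanneke [9] and by Goel, Hanneke, Moran and Shetty [7]. The comparison with $\sqrt{|F|}$ and the averaging over pairs come from Mendelson and Vershynin [12]. The closest work is [10, Proposition 19], where weighted shattering gives a packing bound with exponent $3v$.

**Lemma 3:** *If $\mathcal C$ has VC-dimension $v<\infty$, then for every distribution, every $\varepsilon$-separated $F\subseteq\mathcal C$ has at most $(5/\varepsilon)^{2v}$ members.*

**Proof:** It suffices to treat finite nonempty $F$. Put $\lambda=4/\varepsilon$, and let $\mu$ be the measure on finite tuples that equals $\lambda^kP^k$ on $\mathcal Y^k$. The empty tuple has mass 1. For $G\subseteq F$, let $S(G)$ be the set of tuples shattered by $G$, which is measurable because $G$ is finite. Put $\Phi(G)=\mu(S(G))$. Then $\Phi(\emptyset)=0$, a family with one member has $\Phi=1$, and
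$$\Phi(F)\le\sum_{k=0}^v\lambda^k\le(1+\lambda)^v\le(5/\varepsilon)^v .$$
Choose a nonempty $G\subseteq F$ that minimizes $\Phi(G)/\sqrt{|G|}$, and let $n=|G|$. We show that $n=1$. The minimum is then 1, so $\sqrt{|F|}\le\Phi(F)$, as required.

A point $y$ divides $G$ into the part $G_1$ whose members contain it and the remaining part $G_0$. Write their sizes as $pn$ and $qn$, where $p$ and $q$ depend on $y$. A tuple $z$ shattered by either part is shattered by $G$. If $z$ is shattered by both parts, then $(y,z)$ is shattered by $G$ too. Together with the minimality of $G$, this gives
$$(\sqrt p+\sqrt q)\,\Phi(G)\ \le\ \Phi(G_1)+\Phi(G_0)\ \le\ \Phi(G)+\mu\{z:(y,z)\in S(G)\}.$$
By Fubini's theorem, the mean of the last term over $y$ is $(\Phi(G)-1)/\lambda$. Also $\sqrt p+\sqrt q\ge1+pq$, because $pq\le\frac14$ gives $1+2\sqrt{pq}\ge1+4pq\ge(1+pq)^2$. Averaging over $y$ and dividing by $\Phi(G)\ge1$, we obtain
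$$\mathbf E[pq]<1/\lambda=\varepsilon/4 .$$

On the other hand, $n^2pq$ is the number of unordered pairs in $G$ that disagree at $y$. Separation therefore gives $\mathbf E[pq]\ge\varepsilon\binom n2/n^2$, which is at least $\varepsilon/4$ when $n\ge2$. Hence $n=1$. $\square$

**Corollary 2:** *For every distribution, a class of VC-dimension $v<\infty$ can be $(\varepsilon,\delta)$-learned from*
$$\left\lceil\frac4\varepsilon\Big(2v\ln\frac{20}\varepsilon+\ln\frac1\delta\Big)\right\rceil$$
*examples.*

**Proof:** The approximation constructed in Theorem 1 is $\frac\varepsilon4$-separated, so it has at most $(20/\varepsilon)^{2v}$ members. Apply Lemma 2. $\square$

## 5 The Converse Implication

For the converse, [2] refers to the lower bound of Blumer et al. [4]. That argument chooses the distribution after the number of examples has been fixed. The following well-known example (compare [3, 8]) shows that this order matters.

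**Example 2:** *Let $\mathcal Y=\{1,2,\ldots\}$ and $\mathcal C=\mathcal X=2^{\mathcal Y}$, so that the VC-dimension is infinite. Given $P$ and $\varepsilon$, choose $n$ with $P(\{1,\ldots,n\})\ge1-\varepsilon/4$. The subsets of $\{1,\ldots,n\}$ form an $\frac\varepsilon4$-approximation. By Lemma 2, $\mathcal C$ is learnable with respect to every fixed distribution.*

The equivalence in [2, Theorem 10] should therefore be understood as follows.

**Theorem 2:** *For any concept class $\mathcal C$, the following are equivalent:*

1. *The VC-dimension of $\mathcal C$ is finite.*
2. *For all $\varepsilon,\delta$ there is an $m$ such that, for every distribution $P$, some student $(\varepsilon,\delta)$-learns $\mathcal C$ with respect to $P$ from $m$ examples.*

**Proof:** Corollary 2 shows that (1) implies (2). For the other direction we use the standard argument of [4]. Take $m\ge1$ as in (2) for $\varepsilon=\delta=\frac18$, and suppose that $\mathcal C$ shatters $2m$ points. Let $P$ be uniform on these points. Fix one concept for each of the $2^{2m}$ patterns, and choose the target uniformly among them.

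Given the examples, at least $m$ of the points are unseen, and their labels are independent fair bits. Every student therefore has expected error at least $\frac14$. But the student promised by (2) has expected error at most $\frac78\cdot\frac18+\frac18<\frac14$. Hence the VC-dimension is less than $2m$. $\square$
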